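# A Derivative-Free Method with Dimension-Free Linear Convergence for Bi-Lipschitz Symmetric Equations and Strongly Regular KKT Systems

Claude

*Autonomous unpublished manuscript*

We study equations $F(u)=0$ in $R^n$, where $F$ is the gradient of a function that need not be convex or convex-concave. We assume that $F$ is bi-Lipschitz, with condition number $\kappa$, on a sufficiently large ball around the starting point. Firstly, we prove that a deterministic method using only values of $F$ reduces the residual by a factor $\varepsilon$ in $O(\kappa^2\log(1/\varepsilon))$ evaluations. The bound does not depend on $n$, and $F$ need not be differentiable. Secondly, we prove that the same method converges Q-superlinearly when $F$ is semismooth at the solution and Q-quadratically when it is strongly semismooth there, with $O(n)$ evaluations per iteration. Finally, we apply these results near any strongly regular Karush-Kuhn-Tucker (KKT) point of a possibly nonconvex cone program with smooth data. Strict complementarity and second-order sufficiency are not assumed.

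## 1. Introduction

The linear second-order cone programming (SOCP) problem and its dual are

$$\min\{c^Tx : Ax=b,\ x\in K\},\qquad \max\{b^Ty : c-A^Ty\in K\}, \tag{1}$$

where $K$ is a product of second-order cones. Gui, Hu, and Zhu [1] write the KKT conditions of (1) as an equation $F(u)=0$ by means of the smoothed Fischer-Burmeister function. They apply Broyden's method with a mixture of the derivative-free line searches of Griewank [2] and of Li and Fukushima [3]. Their aim is global and superlinear convergence from values of $F$ alone.

Their analysis uses two properties of $F$. The first is

$$\mu\|u-v\|\le\|F(u)-F(v)\|\le L\|u-v\|. \tag{2}$$

The second is Lipschitz continuity of $F'$, which complementarity systems do not have in general. For example, the second $x$-derivative of $x+z-\sqrt{x^2+z^2+2s^2}$ at $x=z=0$ is $-1/(\sqrt2|s|)$, and the function is not differentiable at the origin. It is therefore natural to ask what can be obtained from (2) alone.

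In this paper, we show that (2) suffices for fast convergence when the equation is *symmetric*, that is, when $F=\nabla f$. KKT systems can be written in this form. Put $\kappa=L/\mu$. If (2) holds on $R^n$, then the iteration

$$z_{j+1}=z_j+\frac{(-1)^j}{2L}F(z_j) \tag{3}$$

satisfies, from every starting point,

$$\|F(z_j)\|^2\le 3\left(1-\frac1{12\kappa^2}\right)^j\|F(z_0)\|^2. \tag{4}$$

The solution may be a saddle point of any index. We then give a line search that needs neither $L$ nor $\mu$, and mix it with rank one secant updates. The resulting method keeps the dimension-free bound and is quadratically convergent at a strongly semismooth solution.

When $F'$ has Lipschitz constant $M$, the known bound for damped Newton is $O(H+\log\log(1/\varepsilon))$ iterations, where

$$H=M\|F(u_0)\|/\mu^2; \tag{5}$$

see [4]. For symmetric equations we obtain $O(\kappa^2\log(2\kappa+H)+n\log\log(1/\varepsilon))$ evaluations of $F$. The dependence on $H$ thus becomes logarithmic.

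Symmetric equations were studied in [5, 6], where a difference of $F$ along $F(u)$ approximates the gradient of $\|F\|^2/2$. These papers assume continuous differentiability. Abernethy, Lai, and Wibisono [7] prove linear convergence of gradient descent on $\|F\|^2/2$, at a rate that depends on $M$. Shugart and Altschuler [8] use steps of alternating sign, as in (3), for quadratic min-max problems, and a randomized variant for convex-concave problems. Other first-order results for nonconvex-nonconcave problems assume a weak Minty condition or interaction dominance [9, 10], neither of which follows from (2). For general min-max problems, exponentially many queries are necessary [11]. For the convex problem (1), a polynomial smoothing Newton method is known [12]. To our knowledge, no dimension-free bound was known under (2) and symmetry alone.

Locally, the superlinear theory of Broyden-type methods needs differentiability at the solution or a special structure [13, 14]. The secant methods of [15] treat scalar equations and particular composite forms. The closest work to our local analysis is that of Charisopoulos and Davis [16]. They solve sharp semismooth problems superlinearly by accumulating at most $n$ linearizations, which requires generalized derivatives. We use the same accumulation idea and show that, under symmetry, ordinary differences supply valid linearizations even across kinks. A regularized update then gives a region of fast convergence whose size does not depend on $n$.

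## 2. Preliminaries and Algorithm

In this section, we introduce the line search and the secant procedure, and then state the algorithm. Throughout, $\|\cdot\|$ is the Euclidean norm, $D\subset R^n$ is open and convex, $F:D\to R^n$, and $u_0\in D$. The case $D=R^n$ is allowed.

Griewank's rule [2] accepts a step from $z_j$ to $z_{j+1}$ when the residuals $g_j=F(z_j)$ satisfy

$$\|g_{j+1}\|^2+\sigma\|g_{j+1}-g_j\|^2\le\|g_j\|^2 \tag{6}$$

for a fixed $\sigma>0$. As discussed in [1], there may be no such step along a given direction. We impose instead a relaxed form of the sum of these inequalities:

$$\|g_k\|^2+\sum_{j=0}^{k-1}\|g_{j+1}-g_j\|^2\le3\|g_0\|^2. \tag{7}$$

A *trial* from a base point $u$ with step length $\lambda$ is the sequence

$$z_0=u,\qquad z_{j+1}=z_j+(-1)^j\lambda F(z_j). \tag{8}$$

One *search step* computes the next point $z_k$ of the current trial and applies the first of the following rules that is relevant.

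(a) If $z_k\in D$ and $\|F(z_k)\|\le\|F(u)\|/2$, replace $u$ by $z_k$ and begin a new trial.

(b) If $z_k\notin D$ or (7) is violated, the trial *fails*. Replace $\lambda$ by $\lambda/2$ and begin a new trial from $u$.

(c) Otherwise, the trial continues.

**Procedure $S(u,\tau,m,h)$.** Set $w_0=u$ and $P_0=I$. For $j=0,\dots,m-1$, compute

$$r_j=\|F(w_j)\|,\qquad v_j=\frac{F(w_j)}{r_j},\qquad a_j=\frac{F(w_j+hv_j)-F(w_j)}{h}, \tag{9}$$

and, with $p_j=P_ja_j$,

$$w_{j+1}=w_j-\frac{r_jp_j}{\tau^2+a_j^Tp_j},\qquad P_{j+1}=P_j-\frac{p_jp_j^T}{\tau^2+a_j^Tp_j}. \tag{10}$$

Stop early if a denominator vanishes or a point lies outside $D$. Return the point $w_j\in D$ with the smallest residual.

The procedure uses at most $2m$ new evaluations and $O(n^2)$ operations per update. For $\tau=0$, (10) is Huang's projection update [17]. For $\tau>0$, it is the recursive least squares update [18].

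**Algorithm A.**

Step 0. *Initialization.* Set $u=u_0$, $\lambda=1$, and $k=0$. Begin a trial from $u$. The algorithm stops whenever $F(u)=0$.

Step 1. *Ascent-Descent Search.* Perform $6n$ search steps, continuing the current trial.

Step 2. *Secant Steps.* Put $t=\|F(u)\|/\|F(u_0)\|$ and $h=t\|F(u)\|$. Run $S(u,0,n,h)$ and $S(u,\sqrt{2nt},2n,h)$, and let $w$ be the output with the smaller residual. If $\|F(w)\|\le\|F(u)\|/2$, replace $u$ by $w$ and begin a new trial.

Step 3. *Update.* Set $u_{k+1}=u$ and $k=k+1$. Return to Step 1.

An iteration uses at most $12n$ evaluations. Each replacement of $u$ at least halves the residual. In the convergence statements, we assume that the algorithm does not stop at an exact solution.

## 3. Global Convergence

In this section, we prove the dimension-free bound under the following hypotheses.

(H1) $F=\nabla f$ for some function $f$ on $D$.

(H2) There are $0<\mu\le L$ such that (2) holds for all $u,v\in D$.

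(H3) $D$ contains the closed ball with center $u_0$ and radius $4\rho$, where $\rho=\|F(u_0)\|/\mu$.

Hypothesis (H3) is automatic if $D=R^n$. In that case, by Hadamard's theorem, (H2) holds for every $C^1$ map with $\|F'\|\le L$ and $\|(F')^{-1}\|\le1/\mu$. The function $f$ is never evaluated, and the existence of a solution is not assumed.

Whenever Algorithm A is analyzed under (H2), we first divide $F$ by one difference quotient $\|F(v)-F(u_0)\|/\|v-u_0\|$. This leaves $\kappa$, $\rho$, and $H$ unchanged and gives

$$\mu\le1\le L. \tag{11}$$

These two initial evaluations are not counted below.

The residual need not decrease along (8). The quantity that does decrease is

$$V_j=\frac{(-1)^j}{\lambda}\bigl(f(z_{j+1})-f(z_j)\bigr)-\frac12\|g_j\|^2. \tag{12}$$

It is in the spirit of D-gap functions [19] and of the descent property of the difference-of-convex algorithm [20].

**Lemma 1.** *Let $F=\nabla f$ be $L$-Lipschitz on a convex set containing the points $z_0,\dots,z_{k+1}$ of (8), and let $\lambda L\le1/2$. Then*

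$$\tfrac14\|g_j\|^2\le V_j\le\tfrac34\|g_j\|^2\qquad(j\le k), \tag{13}$$

$$V_{j+1}\le V_j-\tfrac14\|g_{j+1}-g_j\|^2\qquad(j<k). \tag{14}$$

*In particular, (7) holds.*

*Proof.* For $p,q$ in the convex set, we have

$$|f(q)-f(p)-F(p)^T(q-p)|\le\frac L2\|q-p\|^2. \tag{15}$$

Taking $p=z_j$ and $q=z_{j+1}$ gives $|V_j-\frac12\|g_j\|^2|\le\frac{\lambda L}2\|g_j\|^2$, which proves (13).

Put $d=g_j-g_{j+1}$. Because the signs alternate, $z_{j+2}-z_j=(-1)^j\lambda d$, and $f(z_{j+1})$ cancels from $V_j-V_{j+1}$. Applying (15) with $p=z_j$ and $q=z_{j+2}$, we obtain

$$\begin{aligned}V_j-V_{j+1}&=\frac{(-1)^j}\lambda\bigl(f(z_{j+2})-f(z_j)\bigr)-\frac12\|g_j\|^2+\frac12\|g_{j+1}\|^2\\&\ge g_j^Td-\frac{\lambda L}2\|d\|^2-\frac12\|g_j\|^2+\frac12\|g_{j+1}\|^2\\&=\frac{1-\lambda L}2\|d\|^2.\end{aligned} \tag{16}$$

This proves (14). Summing (14) and using (13) at both ends gives (7). □

The error in (16) is proportional to $\|g_{j+1}-g_j\|^2$ rather than to $\|g_j\|^2$. This is why no continuity of the Jacobian is needed.

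**Lemma 2.** *Let (H1)–(H3) hold. If $z_0\in D$, $\|g_0\|\le\|F(u_0)\|$, and $\lambda L\le1/2$, then the whole sequence (8) lies in $D$, and (7) holds for every $k$.*

*Proof.* We show by induction that $z_0,\dots,z_{k+1}\in D$. By (H2), $\|z_0-u_0\|\le2\rho$. Since $\lambda\le1/(2\mu)$, we also have $\|z_1-z_0\|\le\rho/2$. Thus $z_1\in D$.

Suppose that the claim holds for $k$. Lemma 1 gives (7), so $\|g_k\|\le2\|F(u_0)\|$. By (H2), $\|z_k-u_0\|\le3\rho$. Moreover,

$$\|z_{k+2}-z_k\|=\lambda\|g_{k+1}-g_k\|\le\lambda^2L\|g_k\|\le\rho/2. \tag{17}$$

Hence $z_{k+2}\in D$ by (H3). □

**Theorem 3.** *Assume that (H1)–(H3) hold. Then $F$ has a unique zero $u^*$ in $D$, and the following statements are true.*

*(i) The iteration (3) with $z_0=u_0$ satisfies (4) and converges to $u^*$.*

*(ii) The sequence $\{u_k\}$ of Algorithm A converges to $u^*$. For $0<\varepsilon<1$, the base point satisfies $\|F(u)\|\le\varepsilon\|F(u_0)\|$ after at most*

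$$512\,\kappa^2\lceil\log_2(1/\varepsilon)\rceil \tag{18}$$

*evaluations of $F$.*

*Proof.* For consecutive points of (8) in $D$, (H2) gives

$$\|g_{j+1}-g_j\|\ge\lambda\mu\|g_j\|. \tag{19}$$

(i) Let $\lambda=1/(2L)$. By Lemmas 1 and 2 and (19),

$$V_{j+1}\le V_j-\frac{\lambda^2\mu^2}4\|g_j\|^2\le\left(1-\frac1{12\kappa^2}\right)V_j. \tag{20}$$

Together with (13), this proves (4). Since $g_j\to0$, (H2) shows that $\{z_j\}$ is a Cauchy sequence. Its limit $u^*$ satisfies $\|u^*-u_0\|\le\rho$, so it belongs to $D$ and is a zero of $F$. Uniqueness follows from (H2).

(ii) Suppose that a trial continues after its $k$th step. Then (7) holds and $\|g_j\|>\|g_0\|/2$ for all $j\le k$. By (19), $1+k\lambda^2\mu^2\le12$. Since $\lambda\mu\le1$, every trial has at most $12/(\lambda\mu)^2$ steps.

By Lemma 2, a trial can fail only if $\lambda>1/(2L)$. In view of (11), we always have $\lambda>1/(4L)$, so every trial has at most $192\kappa^2$ steps. Each failure halves $\lambda$. Therefore all failed trials together have at most $48\kappa^2(1+\frac14+\cdots)=64\kappa^2$ steps.

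Every other trial ends with a replacement of $u$, in Step 1 or in Step 2. Put $N=\lceil\log_2(1/\varepsilon)\rceil$. The $N$th replacement occurs after at most $64\kappa^2+192\kappa^2N\le256\kappa^2N$ search steps. At any time, the number of evaluations made in Step 2 is at most the number of search steps already made. This proves (18). Finally, $\|u_k-u^*\|\le\|F(u_k)\|/\mu\to0$. □

Convergence itself does not require the constant $\mu$.

**Theorem 4.** *Let $D=R^n$, and let $F=\nabla f$ be locally Lipschitz. Suppose that the level set*

$$\Omega=\{u:\|F(u)\|\le2\|F(u_0)\|\} \tag{21}$$

*is bounded and that $F$ is injective on $\Omega$. Then $F$ has a unique zero, and the sequence of Algorithm A converges to it.*

*Proof.* Let $L$ be a Lipschitz constant of $F$ on a ball containing all points within distance $\|F(u_0)\|$ of $\Omega$. Suppose that $\lambda\le\min\{1,1/(2L)\}$. Then $z_1$ lies in this ball. Inequality (7) puts $z_k$ in $\Omega$, and, as in (17), $\|z_{k+2}-z_k\|\le\lambda^2L\|g_k\|\le\|F(u_0)\|$. By induction and Lemma 1, such a trial never fails. Hence there are only finitely many failures.

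If a trial continued forever, (7) would give $z_j\in\Omega$ and $g_{j+1}-g_j\to0$, whereas $\|z_{j+1}-z_j\|\ge\lambda\|g_0\|/2$. This contradicts injectivity on the compact set $\Omega$. Thus $u$ is replaced infinitely often and $F(u_k)\to0$. Every accumulation point of $\{u_k\}\subset\Omega$ is a zero, and there is at most one zero. □

*Remark 5.* The proof of Theorem 3(i) is valid in a Hilbert space. Applied to $F-y$, it shows that every bi-Lipschitz gradient map of a Hilbert space is onto. The unilateral shift shows that this is false without symmetry.

## 4. Local Superlinear Convergence

In this section, we assume (H1)–(H3) and (11), and we analyze Step 2. Define

$$\omega(r)=\sup\frac{\|F(w)-F'(w)(w-u^*)\|}{\|w-u^*\|}, \tag{22}$$

where the supremum is over the points $w\in D$ with $0<\|w-u^*\|\le r$ at which $F$ is differentiable.

If $F$ is semismooth at $u^*$, then $\omega(r)\to0$ as $r\to0$. If it is strongly semismooth there, then $\omega(r)=O(r)$; see [21]. Since $\omega\le2L$, in the latter case there is an $M$ such that

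$$\omega(r)\le Mr\qquad\text{for all }r>0. \tag{23}$$

An $M$-Lipschitz Jacobian also gives (23).

The next lemma says that each difference quotient provides an approximate linear equation for $u^*$.

**Lemma 6.** *Let the segment from $w$ to $w+hv$, where $\|v\|=1$ and $h>0$, lie in an open ball $B\subset D$ with center $u^*$ and radius $r$. Then $a=(F(w+hv)-F(w))/h$ satisfies*

$$|a^T(w-u^*)-v^TF(w)|\le r\omega(r)+Lh. \tag{24}$$

*Proof.* The left side is continuous in $w$. By the theorems of Rademacher and Fubini, we may therefore assume that $F$ is differentiable at $w_s=w+sv$ for almost every $s\in[0,h]$. At these points, $J_s=F'(w_s)$ is symmetric by (H1). Hence

$$\begin{aligned}(J_sv)^T(w-u^*)-v^TF(w)={}&v^T\bigl(J_s(w_s-u^*)-F(w_s)\bigr)\\&+v^T\bigl(F(w_s)-F(w)\bigr)-s\,v^TJ_sv.\end{aligned} \tag{25}$$

The right side has absolute value at most $r\omega(r)+2Ls$. Since $a=h^{-1}\int_0^hJ_sv\,ds$, averaging over $s$ proves (24). □

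Let $u$, $t$, and $h$ be as in Step 2, and put

$$e=\|u-u^*\|,\qquad\delta=3\omega(3e)+L^2t,\qquad e_j=w_j-u^*. \tag{26}$$

We have $e\le\|F(u)\|/\mu=t\rho$ and $\|u^*-u_0\|\le\rho$. Thus the ball with center $u^*$ and radius $3e$ lies in $D$. If $Lt\le1$, then $h\le Lte\le e$. In that case Lemma 6, with $r=3e$, gives

$$r_j=a_j^Te_j+\xi_j,\qquad|\xi_j|\le\delta e,\qquad\text{whenever }\|e_j\|\le\sqrt2\,e. \tag{27}$$

We also have $\|a_j\|\le L$.

**Lemma 7.** *Put $C_n=(1+2\kappa)^n$. If $Lt\le1$ and $C_n\delta\le1$, then the output $w$ of $S(u,0,n,h)$ satisfies*

$$\|F(w)\|\le\frac{2\kappa C_n}{\mu}\,\delta\,\|F(u)\|. \tag{28}$$

*Proof.* For $\tau=0$, the matrix $P_j$ is the orthogonal projector onto $\{a_0,\dots,a_{j-1}\}^\perp$. Moreover, $a_j^Tp_j=\|p_j\|^2$ and $P_je_j=P_je_0$. Set

$$q_j=(I-P_j)e_j,\qquad b_j=L\|q_j\|+\delta e, \tag{29}$$

and call the index $j$ *regular* if $b_j<\mu\|e_j\|/2$.

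We claim that if $j\le n$ and all indices before $j$ are regular, then $w_j$ is defined and $b_j\le(1+2\kappa)^j\delta e$. This bound implies $\|q_j\|\le e$. Hence it also implies $\|e_j\|^2=\|P_je_0\|^2+\|q_j\|^2\le2e^2$ and $w_j\in D$.

The claim is clear for $j=0$. Suppose that it holds for a regular index $j<n$. Then $r_j\ge\mu\|e_j\|>0$. By (27),

$$|p_j^Te_j-r_j|=|a_j^Tq_j+\xi_j|\le b_j. \tag{30}$$

Thus $p_j^Te_j>\mu\|e_j\|/2$, and so $\|p_j\|>\mu/2$. The update is therefore defined, and

$$q_{j+1}=q_j+\frac{p_j^Te_j-r_j}{\|p_j\|^2}\,p_j. \tag{31}$$

It follows that $\|q_{j+1}\|\le\|q_j\|+2b_j/\mu$, that is, $b_{j+1}\le(1+2\kappa)b_j$. This proves the claim.

If $0,\dots,n-1$ are all regular, then $P_n=0$ and $b_n\ge L\|e_n\|$, so $n$ is not regular. Hence there is a first index $j\le n$ that is not regular. For this index,

$$\|F(w_j)\|\le L\|e_j\|\le2\kappa b_j\le2\kappa C_n\delta e.$$

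Since $e\le\|F(u)\|/\mu$, we obtain (28). □

The constant $C_n$ grows exponentially with $n$. The second call of the procedure avoids this constant, at the price of a lower order.

**Lemma 8.** *If $Lt\le1$ and $\delta\le\sqrt t$, then the output $w$ of $S(u,\sqrt{2nt},2n,h)$ satisfies*

$$\|F(w)\|\le2\kappa\,t^{1/4}\|F(u)\|. \tag{32}$$

*Proof.* We may assume that no $r_j$ vanishes. Put $m=2n$, so that $\tau^2=mt$. Let $Q_j=\tau^2P_j^{-1}$ and $\beta_j=a_j^TQ_j^{-1}a_j$. By the Sherman-Morrison formula,

$$Q_0=\tau^2I,\qquad Q_{j+1}=Q_j+a_ja_j^T,\qquad e_{j+1}=e_j-\gamma_jQ_j^{-1}a_j, \tag{33}$$

where $\gamma_j=r_j/(1+\beta_j)$. Write $E_j=e_j^TQ_je_j$ and $\xi_j=r_j-a_j^Te_j$. Since $a_j^Te_{j+1}=\gamma_j-\xi_j$, we have the usual least squares identity

$$\begin{aligned}E_{j+1}&=E_j-2\gamma_j(r_j-\xi_j)+\gamma_j^2\beta_j+(\gamma_j-\xi_j)^2\\&=E_j+\xi_j^2-\frac{r_j^2}{1+\beta_j}.\end{aligned} \tag{34}$$

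By induction, (27) and (34) give

$$\tau^2\|e_j\|^2\le E_j\le\tau^2e^2+jte^2\le2\tau^2e^2\qquad(j\le m).$$

Thus the procedure does not stop early, and (27) holds at every step. Summing (34) yields

$$\frac1m\sum_{j=0}^{m-1}\frac{r_j^2}{1+\beta_j}\le2te^2. \tag{35}$$

On the other hand, bounding the determinant by the trace gives

$$\prod_{j=0}^{m-1}(1+\beta_j)=\frac{\det Q_m}{\det Q_0}\le\left(1+\frac{L^2}{nt}\right)^n\le\left(\frac{2L^2}t\right)^n. \tag{36}$$

Applying the arithmetic-geometric mean inequality in (35), we obtain

$$\min_jr_j^2\le2te^2\left(\frac{2L^2}t\right)^{1/2}\le4L\sqrt t\,e^2. \tag{37}$$

Since $e\le\|F(u)\|/\mu$ and $\sqrt L\le L$, this proves (32). □

**Theorem 9.** *Assume that (H1)–(H3) hold, and let $\{u_k\}$ be generated by Algorithm A.*

*(i) If $F$ is semismooth at $u^*$, then $u_k\to u^*$ Q-superlinearly.*

*(ii) If (23) holds, in particular if $F$ is strongly semismooth at $u^*$, then $u_k\to u^*$ Q-quadratically. Moreover, for $0<\varepsilon\le1/2$, the algorithm reaches $\|F(u)\|\le\varepsilon\|F(u_0)\|$ within*

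$$C\left(\kappa^2\log(2\kappa+H)+n\log\log(8/\varepsilon)\right) \tag{38}$$

*evaluations, where $C$ is an absolute constant and $H$ is given by (5).*

*Proof.* (i) By Theorem 3, $t\to0$ and $e\to0$, so $\delta\to0$. For all large $k$, Lemma 7 applies, and its output at least halves the residual. Step 2 then replaces $u$. Since Step 1 does not increase the residual of the base point,

$$\|F(u_{k+1})\|\le\frac{2\kappa C_n}{\mu}\,\delta\,\|F(u_k)\|. \tag{39}$$

By (H2), residuals and errors are comparable, so the convergence is Q-superlinear.

(ii) Put $\Gamma=9H+\kappa^2$. From (11), (23), and $e\le t\rho$, we get

$$\delta\le\Gamma t\le\Gamma\,\|F(u_k)\|/\|F(u_0)\|. \tag{40}$$

Thus (39) holds for all large $k$ and gives Q-quadratic convergence.

Let $t_*=\min\{\Gamma^{-2},(2\kappa)^{-8}\}$. By Theorem 3, the relative residual is at most $t_*$ after $O(\kappa^2\log(2\kappa+H))$ evaluations. In every later execution of Step 2, we have $Lt\le1$ and $\delta\le\sqrt t$. By Lemma 8, that step produces a relative residual of at most

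$$2\kappa t^{5/4}\le t^{9/8}\le t/2, \tag{41}$$

and the new point is accepted. Therefore $O(\log\log(8/\varepsilon))$ further iterations suffice. Each uses at most $12n$ evaluations, which proves (38). □

## 5. Application to Cone Programming

In this section, we apply Algorithm A to KKT systems and illustrate the role of symmetry. Consider

$$\min\ \varphi(x)\qquad\text{s.t.}\quad G(x)\in K, \tag{42}$$

where $K$ is a nonempty closed convex set, and $\varphi$ and $G$ have locally Lipschitz first derivatives. The KKT system with perturbation $(\alpha,\beta)$ is

$$\nabla\varphi(x)+G'(x)^T\eta=\alpha,\qquad\eta\in N_K(G(x)-\beta), \tag{43}$$

where $N_K$ is the normal cone. A KKT point is *strongly regular* if, for $(\alpha,\beta)$ near zero, (43) has a locally unique solution that is a Lipschitz function of $(\alpha,\beta)$. For $C^2$ data, this is equivalent to Robinson's condition [22]; see [23] for SOCP. Such a point need not be strictly complementary and need not be a local minimizer.

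Let $\Pi$ be the projection onto $K$. We take for $f$ the augmented Lagrangian

$$f(x,y)=\varphi(x)+\tfrac12\operatorname{dist}(G(x)+y,K)^2-\tfrac12\|y\|^2, \tag{44}$$

whose gradient is

$$F(x,y)=\begin{pmatrix}\nabla\varphi(x)+G'(x)^T\bigl(G(x)+y-\Pi(G(x)+y)\bigr)\\G(x)-\Pi(G(x)+y)\end{pmatrix}. \tag{45}$$

**Theorem 10.** *Let $u^*$ be a strongly regular KKT point of (42), and let $F$ be given by (45).*

*(i) There is an open ball $D$ around $u^*$ such that, for every $u_0$ sufficiently close to $u^*$, Algorithm A on $D$ converges to $u^*$ and satisfies (18).*

*(ii) Suppose also that $\varphi$ and $G$ have locally Lipschitz second derivatives, and that $K$ is a product of zero cones, orthants, second-order cones, and semidefinite cones. Then the convergence is Q-quadratic and (38) holds.*

*(iii) Suppose that $G$ is affine, that $\nabla\varphi$ is globally Lipschitz, and that the solution of (43) exists for all $(\alpha,\beta)$, is unique, and is a globally Lipschitz function of $(\alpha,\beta)$. Then, in (i) and (ii), $D$ may be the whole space and $u_0$ is arbitrary.*

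*Proof.* The equation $\Pi(G(x)+y)=G(x)-\beta$ is equivalent to $y+\beta\in N_K(G(x)-\beta)$. Hence $F(x,y)=(\alpha,\beta)$ if and only if $(x,\eta)=(x,y+\beta)$ solves (43).

Let $\ell$ be the Lipschitz constant of the local solution map of (43). By this equivalence and the continuity of $F$, the lower bound in (2) holds with $\mu=1/(\ell+1)$ on a small ball $D$ around $u^*$. The upper bound holds because $F$ is locally Lipschitz. Since $F(u^*)=0$, (H3) holds for $u_0$ near $u^*$. Theorem 3 now gives (i).

The projections onto the cones in (ii) are strongly semismooth [24, 25]. Strong semismoothness is preserved by sums, products, and compositions. Thus Theorem 9 gives (ii). Under the assumptions of (iii), both bounds in (2) hold on the whole space. □

Applied to the dual problem in (1), with multiplier $-x$, this construction gives the symmetric system

$$F(x,y)=\begin{pmatrix}\Pi(x+A^Ty-c)-x\\A\,\Pi(x+A^Ty-c)-b\end{pmatrix}. \tag{46}$$

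One evaluation needs one projection and one product with each of $A$ and $A^T$.

*Example 11.* Let $f(u)=\frac12\|u\|^2+\frac12\max\{u_1-u_2,0\}^2$ on $R^2$, so that $u^*=0$. Let $w=(1,1)^T$, a point where $F$ is not differentiable. For every $h>0$, the forward difference Jacobian at $w$ is

$$B=\begin{pmatrix}2&0\\-1&1\end{pmatrix}. \tag{47}$$

Its columns come from different linear pieces of $F$. The Newton relation fails, since $B(w-u^*)=(2,0)^T$ while $F(w)=(1,1)^T$. However, $B^T(w-u^*)=F(w)$ holds exactly. This transposed relation is the one that Lemma 6 provides.

*Example 12.* Hypothesis (H1) cannot be removed from Theorem 3, even for $\kappa=1$. Let $F(u)=Ou-b$, where $O$ is orthogonal and $\|b\|=1$, and let $u_0=0$. Given any deterministic method, we can define $O$ one direction at a time so that it maps the span of the first $n-1$ queries isometrically into $b^\perp$. Then $\|F\|\ge1=\|F(u_0)\|$ at all these queries.

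Two limitations remain. The lower bound known for symmetric linear equations in high dimension is of order $\kappa\log(1/\varepsilon)$ [26], and we do not know whether the factor $\kappa^2$ in (18) is necessary for nonlinear ones. Also, the results for cone programs require strong regularity. We do not claim global convergence for (1) when $A$ is only assumed to have full row rank.

## References

[1] Z. Gui, C. Hu, and Z. Zhu, "A mixed line search smoothing quasi-Newton method for solving linear second-order cone programming problem," *ISRN Operations Research*, vol. 2013, Article ID 230717, 2013.

[2] A. Griewank, "The 'global' convergence of Broyden-like methods with a suitable line search," *Journal of the Australian Mathematical Society B*, vol. 28, pp. 75–92, 1986.

[3] D. H. Li and M. Fukushima, "A derivative-free line search and DFP method for symmetric equations with global and superlinear convergence," *Numerical Functional Analysis and Optimization*, vol. 20, pp. 59–77, 1999.

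[4] B. Polyak and A. Tremba, "New versions of Newton method: step-size choice, convergence domain and under-determined equations," *Optimization Methods and Software*, vol. 35, pp. 1272–1303, 2020.

[5] D. H. Li and M. Fukushima, "A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations," *SIAM Journal on Numerical Analysis*, vol. 37, pp. 152–172, 1999.

[6] G. Z. Gu, D. H. Li, L. Qi, and S. Z. Zhou, "Descent directions of quasi-Newton methods for symmetric nonlinear equations," *SIAM Journal on Numerical Analysis*, vol. 40, pp. 1763–1774, 2002.

[7] J. Abernethy, K. A. Lai, and A. Wibisono, "Last-iterate convergence rates for min-max optimization: convergence of Hamiltonian gradient descent and consensus optimization," in *Algorithmic Learning Theory*, 2021.

[8] H. Shugart and J. M. Altschuler, "Negative stepsizes make gradient-descent-ascent converge," preprint, 2025.

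[9] J. Diakonikolas, C. Daskalakis, and M. I. Jordan, "Efficient methods for structured nonconvex-nonconcave min-max optimization," in *Artificial Intelligence and Statistics*, 2021.

[10] B. Grimmer, H. Lu, P. Worah, and V. Mirrokni, "The landscape of the proximal point method for nonconvex-nonconcave minimax optimization," *Mathematical Programming*, vol. 201, pp. 373–407, 2023.

[11] M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender, "Min-max optimization requires exponentially many queries," arXiv:2605.13806, 2026.

[12] Y.-H. Dai, R. Diao, X.-W. Liu, and R.-J. Zhang, "Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming," arXiv:2604.04376, 2026.

[13] C. M. Ip and J. Kyparisis, "Local convergence of quasi-Newton methods for B-differentiable equations," *Mathematical Programming*, vol. 56, pp. 71–89, 1992.

[14] L. Qi, "On superlinear convergence of quasi-Newton methods for nonsmooth equations," *Operations Research Letters*, vol. 20, pp. 223–228, 1997.

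[15] F. A. Potra, L. Qi, and D. Sun, "Secant methods for semismooth equations," *Numerische Mathematik*, vol. 80, pp. 305–324, 1998.

[16] V. Charisopoulos and D. Davis, "A superlinearly convergent subgradient method for sharp semismooth problems," *Mathematics of Operations Research*, vol. 49, 2024.

[17] H. Y. Huang, "A direct method for the general solution of a system of linear equations," *Journal of Optimization Theory and Applications*, vol. 16, pp. 429–445, 1975.

[18] G. C. Goodwin and K. S. Sin, *Adaptive Filtering Prediction and Control*, Prentice-Hall, 1984.

[19] N. Yamashita, K. Taji, and M. Fukushima, "Unconstrained optimization reformulations of variational inequality problems," *Journal of Optimization Theory and Applications*, vol. 92, pp. 439–456, 1997.

[20] T. Pham Dinh and H. A. Le Thi, "Convex analysis approach to d.c. programming: theory, algorithms and applications," *Acta Mathematica Vietnamica*, vol. 22, pp. 289–355, 1997.

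[21] L. Qi and J. Sun, "A nonsmooth version of Newton's method," *Mathematical Programming*, vol. 58, pp. 353–367, 1993.

[22] S. M. Robinson, "Strongly regular generalized equations," *Mathematics of Operations Research*, vol. 5, pp. 43–62, 1980.

[23] J. F. Bonnans and H. Ramírez C., "Perturbation analysis of second-order cone programming problems," *Mathematical Programming*, vol. 104, pp. 205–227, 2005.

[24] X. D. Chen, D. Sun, and J. Sun, "Complementarity functions and numerical experiments on some smoothing Newton methods for second-order-cone complementarity problems," *Computational Optimization and Applications*, vol. 25, pp. 39–56, 2003.

[25] D. Sun and J. Sun, "Semismooth matrix-valued functions," *Mathematics of Operations Research*, vol. 27, pp. 150–169, 2002.

[26] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity*, vol. 8, pp. 153–175, 1992.
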